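# Training Routers and Experts via Alternating Minimization: A Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture of Experts can be personalized by alternately fitting its experts to training data and its router to validation data. The two steps minimize different functions, and the existing convergence theorem assumes that they have a fixed point and compose to a contraction. We replace both assumptions by conditions on the losses, and determine how different the losses may be. Let their average be $\mu$-strongly convex and $L$-smooth, let $\kappa=L/\mu$, and let their difference have a $\delta$-Lipschitz gradient. For $\delta=t\mu/\sqrt\kappa$, we prove that the worst-case linear rate is $1-(32-t^2)/(8\kappa)+o(1/\kappa)$. The threshold for global convergence is therefore $(4\sqrt2+o(1))\,\mu/\sqrt\kappa$. Above it, smooth losses with a common minimizer can produce an attracting cycle, although local convergence persists up to $\delta=\sqrt2\mu$. As an application, we prove global linear convergence for regularized softmax mixtures of linear experts with several users and distinct training and validation sets.

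## 1 Introduction

Mixture-of-Experts (MoE) models let collaborating users share some parameters and keep others private. In CoMiGS (Fan et al., 2025), each user holds a shared generalist, private specialists and a private router. Training alternates between minimizing a validation loss over the routers and a training loss over the experts.

Fan et al. give two guarantees for this process. Their Theorem 3.1 shows linear convergence if a fixed point exists and the two partial minimization maps have Lipschitz constants with $\lambda_1\lambda_2<1$. They verify this for identical losses that are quadratic or are considered near a nondegenerate minimum. They leave open which general conditions on the two losses yield a fixed point. Their Theorem 3.2 gives global convergence for linear experts. It is proved for one user, identical training and validation data, and a relaxation of the MoE objective.

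These results leave open the global behavior when the losses differ, which is the case the method is designed for. Contraction does not settle it, because contraction can fail even for identical strongly convex losses (Example 1). The usual descent argument does not apply either, because each step can increase the other step's objective.

We measure the difference between the losses by the Lipschitz constant $\delta$ of the gradient of their difference. We obtain the following results.

- **Convergence without contraction.** A unique fixed point exists for $\delta<2\mu$. We prove an explicit global linear rate, under arbitrary closed convex constraints on each block, for $\delta$ up to order $\mu/\sqrt\kappa$ (Proposition 3.1, Theorem 3.2).
- **A matching lower bound.** As $\kappa\to\infty$, our rate and our threshold $4\sqrt2\,\mu/\sqrt\kappa$ are sharp, including their leading constants (Theorem 3.3).
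- **A gap between local and global behavior.** The exact threshold for quadratic losses is $\sqrt2\mu$, so a Taylor expansion overestimates the tolerable difference by a factor of order $\sqrt\kappa$ (Proposition 3.4).
- **Linear experts with a separate validation set.** We prove global linear convergence for the unrelaxed softmax objective with any number of users, using half the weight decay required before (Theorem 3.5).

## 2 Related Work

**Alternating Minimization of One Function.** Beck and Tetruashvili (2013) prove a linear rate for smooth strongly convex functions. Both (2019) allows constraints and obtains the factor $(1-\mu/L_1)(1-\mu/L_2)$ per round in function value, where $L_1,L_2$ are blockwise smoothness constants. In terms of $\kappa$ alone this is $(1-1/\kappa)^2$, as in Appendix F of Fan et al. (2025). For identical losses our bound gives the optimal factor $((\kappa-1)/(\kappa+1))^4$. Without constraints, that special case already follows from the analysis of exact line search by de Klerk et al. (2017), whose multipliers we use in Lemma A.1. All of these works have a single objective.

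**Best Responses in Games.** With two objectives, the process is a best-response dynamics. Classical guarantees rely on contraction or weak coupling (Li and Başar, 1987), as do those of Wang and Li (2020) and Rabbani et al. (2026). Our conditions allow the coupling between the blocks to be of order $L$. Closest in spirit, Candogan et al. (2013) show that best responses in finite near-potential games reach a set of approximate equilibria, whereas we obtain convergence to the exact equilibrium. Chao and Etesami (2026) and Latafat et al. (2026) treat broad classes of games with different algorithms, namely block gradient steps and corrected proximal responses. Our existence proof is the standard monotonicity argument going back to Rosen (1965). The similarity condition comes from distributed optimization (Shamir et al., 2014).

**Cycles of Optimization Methods.** The heavy-ball method can converge on quadratics and cycle on other strongly convex functions (Lessard et al., 2016). Goujaud et al. (2023) construct such cycles on roots of unity and smooth them by convolution. We borrow both ideas, along with the interpolation viewpoint of Taylor et al. (2017). To reach the sharp constant, we combine two rotations of very different frequencies and amplitudes.

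**Mixtures of Linear Experts.** Fruytier et al. (2024) analyze EM as mirror descent and give conditions for local linear convergence. Candocia et al. (2026) prove a global guarantee for population gradient EM in an overparametrized Gaussian-gated model. Both optimize one likelihood, so the mismatch studied here does not arise.

## 3 Method

### 3.1 Notation and Problem Setup

The expert parameters $\Theta$ and router parameters $\Phi$ lie in nonempty closed convex subsets $Q$ and $\Omega$ of Euclidean spaces. Write $z=(\Theta,\Phi)$ and $Z=Q\times\Omega$. The losses $f_1=f_{\rm valid}$ and $f_2=f_{\rm train}$ are continuously differentiable. Starting from $\Theta_0\in Q$, we study the process of Fan et al. (2025):

$$
\Phi_{k+1}=u_1(\Theta_k):=\arg\min_{\Phi\in\Omega}f_1(\Theta_k,\Phi),\qquad
\Theta_{k+1}=u_2(\Phi_{k+1}):=\arg\min_{\Theta\in Q}f_2(\Theta,\Phi_{k+1}).\tag{1}
$$

An *equilibrium* is a point $z^\star$ with $\Phi^\star=u_1(\Theta^\star)$ and $\Theta^\star=u_2(\Phi^\star)$. This is the limit in their theorem. It is a Nash equilibrium, and it need not solve the bi-level problem that motivates (1).

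### 3.2 A Similarity Condition

Fix $0<\mu\le L$ and $\delta\ge0$, and put $\kappa=L/\mu$.

**Assumption 1 (Curvature).** The average $f=(f_1+f_2)/2$ is $\mu$-strongly convex, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Similarity).** The map $\nabla f_1-\nabla f_2$ is $\delta$-Lipschitz.

We distinguish whether the assumptions hold *on $Z$* or *everywhere* in the ambient space. Assumption 2 does not restrict the linear part of $f_1-f_2$, so the minimizers of the two losses may be arbitrarily far apart. Our first result gives an answer to the fixed-point question of Fan et al.

**Proposition 3.1 (Existence and Uniqueness).** *If Assumptions 1 and 2 hold on $Z$ with $\delta<2\mu$, then (1) is well defined and has exactly one equilibrium. The constant $2$ is optimal.*

### 3.3 Convergence Results

For $\delta<\mu$, define

$$
\varepsilon=\frac{\delta}{2\mu-\delta},\qquad
\nu=\begin{cases}\dfrac{2(\mu-\delta)}{2L+\delta}&\text{if the assumptions hold on }Z,\\[3mm]
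\dfrac{2(\mu-\delta)(2L+\delta)}{(L+\mu)^2}&\text{if they hold everywhere,}\end{cases}
$$

and

$$
\gamma=(1-\nu)^2+(1-\nu)\varepsilon^2+\varepsilon^4 .
$$

**Theorem 3.2 (Global Convergence without Contraction).** *Let Assumptions 1 and 2 hold with $\delta<\mu$. For every $\Theta_0\in Q$ and $k\ge1$,*

$$
\|z_k-z^\star\|\le4\kappa\,\gamma^{(k-1)/2}\,\|\Theta_0-\Theta^\star\|.
$$

*If $\delta\le\mu/(2\sqrt\kappa)$, then $\sqrt\gamma\le1-1/(4\kappa)$. If $f_1=f_2$, then also $f(z_{k+1})-f(z^\star)\le\gamma\,(f(z_k)-f(z^\star))$ for $k\geq1$.*

The proof is in Appendix A. It corrects $f$ by a separable function so that the gradient error in each block is controlled by the other block alone. In one round, the corrected function loses a fraction of order $1/\kappa$, and the mismatch restores a fraction of order at most $\delta^2/\mu^2$.

The next theorem shows that this balance is exact. Consider all problems, in all dimensions, that satisfy the assumptions everywhere. For $\delta<2\mu$, let $\mathcal R(\mu,L,\delta)$ be the supremum of $\limsup_k\|z_k-z^\star\|^{1/k}$ over these problems and all starting points. Let $\delta^\star(\mu,L)$ be the supremum of those $\delta$ for which (1) always converges.

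**Theorem 3.3 (Sharp Rate and Threshold).** *For every fixed $t\ge0$, as $\kappa\to\infty$,*

$$
\boxed{\ \mathcal R\Big(\mu,L,\frac{t\mu}{\sqrt\kappa}\Big)=1-\frac{32-t^2}{8\kappa}+o\Big(\frac1\kappa\Big),\qquad
\delta^\star(\mu,L)=\big(4\sqrt2+o(1)\big)\frac{\mu}{\sqrt\kappa}.\ }
$$

*The lower bound on $\mathcal R$ holds already for $Q=\Omega=\mathbb R^4$. If $t>4\sqrt2$ and $\kappa$ is large enough, the class contains strongly convex $C^\infty$ losses on $\mathbb R^4\times\mathbb R^4$ with a common minimizer, for which (1) has both a locally attracting equilibrium and a locally attracting nonconstant cycle.*

The construction is in Appendix B. A local analysis cannot detect this threshold, as the following result, proved in Appendix C, shows.

**Proposition 3.4 (Local Convergence).** *Let $f_1,f_2$ be $C^2$ and satisfy the assumptions on $Z$ with $\delta<\sqrt2\mu$. If $z^\star$ is interior to $Z$, then (1) converges linearly from all nearby starting points. For unconstrained quadratic losses it converges linearly from every starting point. The constant $\sqrt2$ is optimal for every $\kappa$.*

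### 3.4 Linear Experts

There are $C$ users, each with at most $N$ experts. For user $c$, the columns of $\Theta_c$ are the shared generalist and that user's specialists. The private router $\Phi_c$ has one column per expert. Each column is constrained to its own closed convex subset of $\mathbb R^d$ containing the origin, possibly all of $\mathbb R^d$. With $\pi$ the softmax, put $m(u,v)=\sum_j\pi_j(v)u_j$.

A sample is a pair $(\xi,\ell)$ of an input with $\|\xi\|\le R$ and a convex $C^2$ loss, which encodes the label. We assume that $|\ell'|\le\rho$, that $\ell''\le\beta$, and that $\ell''$ is $\beta$-Lipschitz, where $R,\rho,\beta>0$. The logistic loss is an example. Set

$$
f_{\rm train}=\sum_{c=1}^C\bigg[\frac1{|X_c^{\rm train}|}\sum_{(\xi,\ell)\in X^{\rm train}_c}\ell\big(m(\Theta_c^\top\xi,\Phi_c^\top\xi)\big)+\frac\alpha2\big(\|\Theta_c\|_F^2+\|\Phi_c\|_F^2\big)\bigg],
$$

and define $f_{\rm valid}$ in the same way from sets $X_c^{\rm valid}$. We use the Euclidean norm $\|z\|^2=\sum_c(\|\Theta_c\|_F^2+\|\Phi_c\|_F^2)$.

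**Theorem 3.5 (Global Convergence with a Separate Validation Set).** *Let $\alpha\ge\rho R^2$ and $\kappa=12(1+\beta R^2/\alpha)$. There is a unique equilibrium, and every run of (1) satisfies*

$$
\|z_k-z^\star\|\le4\kappa\Big(1-\frac1{4\kappa}\Big)^{k-2}\|\Theta_1-\Theta^\star\|\qquad(k\ge2),
$$

*in each of the following cases.*

1. *The training and validation sets coincide. Then $z^\star$ is the global minimizer.*
2. *Each user's two sets are i.i.d. samples from two distributions at total variation distance at most $\kappa^{-3/2}/4$, and each set has at least $n=c_0\kappa^3(N^2+\log(C/p))$ elements. Here $c_0$ is an absolute constant, $p\in(0,1)$, and the conclusion holds with probability at least $1-p$.*

The proof is in Appendix D. The sample size does not depend on $d$. For comparison, Fan et al. decouple the routing weights from the router by a penalty of weight $\mu_0$. They require $\alpha\ge2R^2\max\{\mu_0,\rho^2/\mu_0\}$, which is at least $2\rho R^2$. Their relaxed problem admits general convex constraints, while we use columnwise ones.

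## 4 Examples

**Example 1 (Contraction Fails in Every Norm).** On $\mathbb R\times\mathbb R$, let

$$
f_1=f_2=\tfrac12(x^2+y^2)+2(2x-y)_+^2+2(x-2y)_+^2 .
$$

Theorem 3.2 applies with $\mu=1$, $L=37$ and $\delta=0$. However, $u_1(x)=8x/5$ for $x>0$ and $u_2(y)=8y/5$ for $y<0$. Hence $\lambda_1\lambda_2\ge64/25$, and rescaling the two norms does not change this product.

**Example 2 (No Equilibrium at $\delta=2\mu$).** For $L>\mu$, let $f_1=\mu x^2+\frac{L-\mu}4(y-x-1)^2$ and $f_2=\mu y^2+\frac{L-\mu}4(x-y)^2$. The assumptions hold with $\delta=2\mu$, and $u_2(u_1(x))=x+1$.

**Example 3 (A Quadratic Cycle at $\delta=\sqrt2\mu$).** Let $f_{1,2}=\frac\mu2(x^2+y^2)\pm\frac\mu4(x^2+2xy-y^2)$. The assumptions hold with $\delta=\sqrt2\mu$ and any $L\ge\mu$. Here $u_1(x)=-x$ and $u_2(y)=y$.

**Example 4 (Weight Decay Is Optimal within a Factor Two).** Take one user with two experts, $d=1$, inputs $\pm R$, and $\ell(s)=\rho s$ in both datasets. If either block is zero, the data term vanishes. The origin is therefore an equilibrium with value $0$. At $\Theta=(a,-a)$ and $\Phi=(-a,a)$, the value is $2\alpha a^2-\rho Ra\tanh(Ra)$. This is negative for small $a\ne0$ when $\alpha<\rho R^2/2$, so the first case of Theorem 3.5 fails in that range.

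## 5 Conclusions

For similar, strongly convex losses, alternating minimization has three distinct thresholds: $2\mu$ for existence of an equilibrium, $\sqrt2\mu$ for local convergence, and $(4\sqrt2+o(1))\mu/\sqrt\kappa$ for global convergence. The exact global threshold at a given finite $\kappa$ remains open.

Our theorem covers the cases in which Fan et al. verify contraction, though contraction can also hold for nonconvex losses outside our class. Like theirs, our analysis concerns exact block minimization. It does not cover the local gradient steps and parameter averaging used to train language models.

## Appendix A. Convergence under Similarity

### A.1 Notation and Existence

In Appendices A–C we write $x=\Theta$, $y=\Phi$ and $h=(f_1-f_2)/2$. Thus $f_1=f+h$, $f_2=f-h$, and $\nabla h$ is $\delta/2$-Lipschitz. Define

$$
G=(\nabla_xf_2,\nabla_yf_1)=\nabla f+(-\nabla_xh,\nabla_yh).
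$$

Let $\delta<2\mu$. Both losses are $(\mu-\delta/2)$-strongly convex on $Z$, so $u_1,u_2$ are well defined. A point $z^\star\in Z$ is an equilibrium exactly when

$$
\langle G(z^\star),z-z^\star\rangle\ge0\qquad\text{for all }z\in Z.\tag{2}
$$

On $Z$, the map $G$ is Lipschitz and $(\mu-\delta/2)$-strongly monotone. Hence $z\mapsto\operatorname{proj}_Z(z-\eta G(z))$ is a contraction for small $\eta>0$, and its unique fixed point is the unique solution of (2). Together with Example 2, this proves Proposition 3.1. ∎

### A.2 A Lyapunov Function

Let $\delta<\mu$. Translate so that $z^\star=0$, and scale both losses so that $\mu-\delta/2=1$. Then $\delta/2=\varepsilon<1$. Put $M=L+\delta/2$ and

$$
V(x,y)=f(x,y)-f(0,0)-h(x,0)+h(0,y).
$$

The gradient of $V-f$ is $\varepsilon$-Lipschitz. Thus $V$ is $1$-strongly convex with an $M$-Lipschitz gradient, on $Z$ or everywhere according to the case. Since $V(0)=0$ and $\nabla V(0)=G(0)$, inequality (2) gives

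$$
V(z)\ge\tfrac12\|z\|^2\qquad(z\in Z).\tag{3}
$$

We have $\nabla_xV-\nabla_xf_2=\nabla_xh(x,y)-\nabla_xh(x,0)$, and a similar identity in $y$. Therefore, on $Z$,

$$
\|\nabla_xV-\nabla_xf_2\|\le\varepsilon\|y\|,\qquad\|\nabla_yV-\nabla_yf_1\|\le\varepsilon\|x\|.\tag{4}
$$

Take $(x,y)\in Z$ and let $e=y-u_1(x)$. Optimality gives $\langle\nabla_yf_1(x,u_1(x)),e\rangle\ge0$. By strong convexity and (4),

$$
V(x,y)-V(x,u_1(x))\ge-\varepsilon\|x\|\|e\|+\tfrac12\|e\|^2\ge-\tfrac{\varepsilon^2}2\|x\|^2 .
$$

The same argument applies to the other block. So for all $(x,y)\in Z$,

$$
V(x,u_1(x))\le V(x,y)+\tfrac{\varepsilon^2}2\|x\|^2,\qquad V(u_2(y),y)\le V(x,y)+\tfrac{\varepsilon^2}2\|y\|^2.\tag{5}
$$

The next lemma supplies a good comparison point for (5). Its first case follows the argument of Both (2019) and Fan et al. (2025). Its second uses the multipliers of de Klerk et al. (2017).

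**Lemma A.1.** *Let $q=1-1/M$ if the assumptions hold on $Z$, and $q=\big(\frac{M-1}{M+1}\big)^2$ if they hold everywhere. For every $z=(x,y)\in Z$,*

$$
V(x,qy)\le qV(z)+(1-q)\langle\nabla_xV(z),x\rangle .
$$

*The same holds with the blocks exchanged.*

*Proof.* In the first case, smoothness and strong convexity give

$$
V(x,qy)\le V(z)-\tfrac1M\langle\nabla_yV(z),y\rangle+\tfrac1{2M}\|y\|^2,\qquad
\langle\nabla V(z),z\rangle\ge V(z)+\tfrac12\|z\|^2.
$$

Substituting the second inequality into the first proves the claim.

In the second case we may assume $M>1$, since the two values of $q$ agree at $M=1$. The function $\varphi=V-\frac12\|\cdot\|^2$ is convex with an $(M-1)$-Lipschitz gradient on the whole space. By Nesterov (2018, Theorem 2.1.5), for all $a,b$,

$$
\varphi(b)-\varphi(a)+\langle\nabla\varphi(b),a-b\rangle+\frac{\|\nabla\varphi(a)-\nabla\varphi(b)\|^2}{2(M-1)}\le0.\tag{6}
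$$

Let $\sigma=\sqrt q$ and $z'=(x,qy)$. Let $g,g',g_0$ be the gradients of $\varphi$ at $z,z',0$. Add (6) for $(a,b)=(z,z'),(0,z),(0,z')$ with weights $\sigma$, $\sigma(1-\sigma)$, $1-\sigma$. Using

$$
\sigma\|g-g_0\|^2+\|g'-g_0\|^2\ge\frac\sigma{1+\sigma}\|g-g'\|^2,\qquad\frac{2\sigma}{1+\sigma}=\frac{M-1}M,
$$

we obtain

$$
\begin{aligned}
\varphi(z')-q\varphi(z)&\le\langle g,z'-qz\rangle+\langle g'-g,z'-\sigma z\rangle-\tfrac1{2M}\|g'-g\|^2\\
&\le(1-q)\langle g_x,x\rangle+\tfrac M2\|z'-\sigma z\|^2.
\end{aligned}
$$

Here $z'-\sigma z=(1-\sigma)(x,-\sigma y)$ and $M(1-\sigma)^2=1-q$. The last term therefore equals $\frac{1-q}2(\|x\|^2+q\|y\|^2)$. Adding the identity

$$
\tfrac12\|z'\|^2-\tfrac q2\|z\|^2=\tfrac{1-q}2\big(\|x\|^2-q\|y\|^2\big)
$$

gives $V(z')-qV(z)\le(1-q)\langle g_x+x,x\rangle$, as required. ∎

### A.3 The Linear Rate

In both cases $\nu=(1-q)(1-\varepsilon)$. Suppose $x=u_2(y)$. Since $0\in Q$, we have $\langle\nabla_xf_2(z),x\rangle\le0$. By (4) and (3),

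$$
\langle\nabla_xV(z),x\rangle\le\varepsilon\|x\|\|y\|\le\varepsilon V(z).
$$

Lemma A.1 now gives $V(x,qy)\le(1-\nu)V(z)$, and $qy\in\Omega$. The symmetric statement holds when $y=u_1(x)$.

Write $V_k=V(x_k,y_k)$ and $V_{k+1/2}=V(x_k,y_{k+1})$. For $k\ge1$, inequality (5) yields

$$
V_{k+1/2}\le(1-\nu)V_k+\tfrac{\varepsilon^2}2\|x_k\|^2,\qquad
V_{k+1}\le(1-\nu)V_{k+1/2}+\tfrac{\varepsilon^2}2\|y_{k+1}\|^2.
$$

The two errors involve the two blocks of the single point $(x_k,y_{k+1})$. By (3), their sum is at most $\varepsilon^2V_{k+1/2}$. Also by (3), $V_{k+1/2}\le(1-\nu+\varepsilon^2)V_k$. Consequently,

$$
V_{k+1}\le(1-\nu)^2V_k+\varepsilon^2V_{k+1/2}\le\gamma V_k.\tag{7}
$$

It remains to bound $V_1$. Put $\bar M=M+\varepsilon^2$, so that $1\le\bar M\le2\kappa+2\le4\kappa$. Put $b=\langle\nabla_yV(0),y_1\rangle$, which is nonnegative by (2). Apply the first inequality of (5) at $(x_0,0)$. Bound its left side by strong convexity at $0$ and its right side by smoothness at $0$. This gives $b+\frac12\|y_1\|^2\le\frac{\bar M}2\|x_0\|^2$. The second inequality of (5), at $(0,y_1)$, then gives

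$$
V_1\le b+\tfrac{\bar M}2\|y_1\|^2\le\tfrac{\bar M^2}2\|x_0\|^2.
$$

With (3) and (7), this proves the distance bound. If $f_1=f_2$, then $V=f-f(z^\star)$, and (7) is the bound on function values.

Finally, if $\delta\le\mu/(2\sqrt\kappa)$, then $\nu\ge2/(5\kappa)$ and $\varepsilon^2\le1/(9\kappa)$. Hence $\sqrt\gamma\le1-\nu+\varepsilon^2\le1-1/(4\kappa)$. This proves Theorem 3.2. ∎

## Appendix B. Spirals and Cycles

For $\delta=t\mu/\sqrt\kappa$, with the assumptions holding everywhere, we have $\nu=4/\kappa+O(\kappa^{-3/2})$ and $\varepsilon^2=t^2/(4\kappa)+O(\kappa^{-3/2})$. Theorem 3.2 gives

$$
\mathcal R\le\sqrt\gamma=1-\frac{32-t^2}{8\kappa}+O(\kappa^{-3/2}).\tag{8}
$$

For $t=0$, the losses $f_1=f_2=\frac{L+\mu}4\|z\|^2-\frac{L-\mu}2\langle x,y\rangle$ attain the rate $\sqrt\gamma=\big(\frac{\kappa-1}{\kappa+1}\big)^2$ exactly.

Now fix $t>0$ and any $b<t^2/16-2$, and scale so that $\mu=1$. For all large $\kappa$, we construct a run in which each new block is $\lambda=1+b/\kappa$ times as long as the previous one.

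### B.1 One Point and One Gradient

Identify each block $\mathbb R^4$ with $\mathbb C^2$, with inner product $\langle a,a'\rangle=\operatorname{Re}\sum_l\bar a_la'_l$. Choose $r\in(0,1)$ so small that

$$
\Delta:=t^2/8-(2+r)b-(2+r)^2>0,
$$

and fix an integer $n_2>4/r$. Set

$$
s=\kappa^{-1/2},\qquad\tau=\frac\delta2=\frac{ts}2,\qquad n_1=n_2\Big\lceil\frac{4\pi}{n_2\tau}\Big\rceil,\qquad\omega_l=\frac{2\pi}{n_l}\quad(l=1,2).
$$

Below, $O(\cdot)$ refers to $s\to0$, with constants depending only on $t,b,r,n_2$. In particular, $\omega_1=\tau/2+O(s^2)$.

Let $U=\operatorname{diag}(e^{i\omega_1},e^{i\omega_2})$ act on each block, and let $S$ exchange the blocks. They generate the group of isometries $\Gamma=\{U^j,U^jS:0\le j<n_1\}$.

Put $(\eta_1,r_1)=(1,r)$ and $(\eta_2,r_2)=(s^{5/4},1/s)$. Define complex numbers $\zeta_l,P_l,T_l$ by

$$
\zeta_l=\lambda^{-1}e^{-i\omega_l},\qquad P_l=1-i\tau\zeta_l,\qquad\bar T_l\zeta_l=\bar P_l+r_l .
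$$

Define a point $\hat z=(\hat x,\hat y)$ and a vector $g=(g_x,g_y)$ by

$$
(\hat x_l,\hat y_l)=\eta_l(1,\zeta_l),\qquad(g_{x,l},g_{y,l})=\eta_l(-P_l,T_l),
$$

and let $w=\hat z-g/(\kappa-1)$. By construction,

$$
\hat x=\lambda U\hat y,\qquad\hat x+g_x-i\tau\hat y=0.\tag{9}
$$

**Lemma B.1.** *For all large $\kappa$, we have $\langle g,w\rangle>0$, and $\langle g,w\rangle>\langle Wg,w\rangle$ for every $W\in\Gamma\setminus\{I\}$.*

*Proof.* Expanding the inner products gives

$$
\langle U^jg,w\rangle=\sum_l\eta_l^2A_l\cos(j\omega_l),\qquad
\langle U^{j+1}Sg,w\rangle=\sum_l\eta_l^2\operatorname{Re}\big(e^{-ij\omega_l}B_l\big),
$$

where

$$
A_l=r_l-\frac{|P_l|^2+|T_l|^2}{\kappa-1},\qquad
B_l=\lambda r_l+\bar P_l\big(\lambda-\lambda^{-1}e^{-2i\omega_l}\big)+\frac{2e^{-i\omega_l}\operatorname{Re}(\bar T_lP_l)}{\kappa-1}.
$$

In the first coordinate, $\bar P_1=1+i\tau+O(s^2)$ and $T_1=1+r+O(s)$. Moreover,

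$$
\lambda-\lambda^{-1}e^{-2i\omega_1}=2i\omega_1+2\omega_1^2+2bs^2+O(s^3).
$$

Since $2\omega_1^2-2\tau\omega_1=-t^2s^2/8+O(s^3)$, it follows that

$$
\begin{aligned}
A_1&=r-\big(1+(1+r)^2\big)s^2+O(s^3),\\
B_1&=r+2i\omega_1+\big((2+r)b+2(1+r)-t^2/8\big)s^2+O(s^3).
\end{aligned}
$$

Therefore

$$
A_1-\operatorname{Re}B_1=\Delta s^2+O(s^3),\qquad A_1-|B_1|=O(s^2),\qquad\vartheta:=\arg B_1=\Big(\frac2r+o(1)\Big)\omega_1.\tag{10}
$$

In the second coordinate, $P_2=O(1)$ and $T_2=O(1/s)$. Thus $A_2=1/s+O(1)$ and $B_2=1/s+O(1)$.

For small $s$, both $A_l$ are positive. This proves $\langle g,w\rangle>0$, and it proves the claim for $W=U^j$ with $0<j<n_1$.

The remaining elements are $W=U^{j+1}S$ with $0\le j<n_1$. Uniformly in $j$,

$$
\langle g-Wg,w\rangle=A_1-|B_1|\cos(j\omega_1-\vartheta)+s^{3/2}\big(1-\cos(j\omega_2)\big)+O(s^{5/2}).\tag{11}
$$

If $n_2\nmid j$, then by (10) the right side is at least $s^{3/2}(1-\cos\omega_2)-O(s^2)$. This is positive for small $s$, because $\omega_2$ is fixed.

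Suppose $n_2\mid j$. Since $n_2>4/r$, we have $0<2\vartheta<n_2\omega_1$ for small $s$. Hence either $j=0$ or $j\omega_1-\vartheta\in[\vartheta,2\pi-\vartheta]$. In both cases $|B_1|\cos(j\omega_1-\vartheta)\le\operatorname{Re}B_1$. So (11) is at least $\Delta s^2-O(s^{5/2})$, which is also positive. ∎

### B.2 The Losses

For a finite convex function $\psi$, consider its Moreau envelope

$$
\varphi(z)=\min_v\Big\{\psi(v)+\frac{\kappa-1}2\|z-v\|^2\Big\}.
$$

It is convex with a $(\kappa-1)$-Lipschitz gradient, and $\nabla\varphi(z)=g$ exactly when $g\in\partial\psi(z-g/(\kappa-1))$. The losses

$$
f_{1,2}(x,y)=\tfrac12\|z\|^2+\varphi(z)\pm\tau\langle x,iy\rangle
$$

satisfy Assumptions 1 and 2 everywhere with parameters $(1,\kappa,\delta)$.

If $\psi$ is $\Gamma$-invariant, so is $\varphi$. Then $f_1(x,y)=f_2(y,x)$, so $u_1=u_2=:u$. This map commutes with $U$, and

$$
x=u(y)\iff x+\nabla_x\varphi(x,y)-i\tau y=0.\tag{12}
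$$

Let $\chi(v)=\max\{0,\max_{W\in\Gamma}\langle Wg,v\rangle\}$. By Lemma B.1, $\chi(v)=\langle g,v\rangle$ for $v$ near $w$.

**The spiral.** Take $\psi=\chi^2/(2\langle g,w\rangle)$. Then $\nabla\psi(w)=g$, so $\nabla\varphi(\hat z)=g$. By (9) and (12), $u(\hat y)=\lambda U\hat y$.

Both losses are positively homogeneous of degree two. Hence $z^\star=0$, and $u$ commutes with positive scalars. The run from $x_0=\hat y$ is therefore $x_k=(\lambda U)^{2k}\hat y$, which shows that

$$
\mathcal R\ge\lambda^2\ge1+2b/\kappa .
$$

Since $2b<t^2/8-4$ was arbitrary, this matches (8). For large $\kappa$, every run converges if $t<4\sqrt2$. If $t>4\sqrt2$, we may take $b>0$, and the run diverges. The classes are nested in $\delta$, so the formula for $\delta^\star$ follows.

**The attracting cycle.** For $t>4\sqrt2$, take $b=0$ and $\psi=\max\{0,\chi-\langle g,w\rangle/2\}$. This function vanishes near $0$ and is affine with gradient $g$ near $w$. Thus $\nabla\varphi=0$ near $0$ and $\nabla\varphi=g$ near $\hat z$.

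Convolve $\varphi$ with a smooth radial probability density of sufficiently small support. This preserves convexity, the Lipschitz constant of the gradient, and $\Gamma$-invariance. It also preserves both gradient identities on smaller neighborhoods. For large $\kappa$ we have $\tau<1$, so the resulting $C^\infty$ losses are strongly convex, and both are minimized at $0$. By (9) and (12), for all small $e$ and all $j$,

$$
u(e)=i\tau e,\qquad u(U^j\hat y+e)=U^{j+1}\hat y+i\tau e .
$$

Hence the equilibrium and the cycle are both locally attracting. This proves Theorem 3.3. ∎

## Appendix C. Local Convergence

Let $H=\nabla^2f(z^\star)$ and $E=\nabla^2h(z^\star)$, so that $H\succeq\mu I$ and $\|E\|\le\delta/2$. The Jacobian of $G$ at $z^\star$ is $J=H+\operatorname{diag}(-I,I)E$, and its diagonal blocks are positive definite. By the implicit function theorem, $u_2\circ u_1$ is $C^1$ near $x^\star$, with derivative $J_{11}^{-1}J_{12}J_{22}^{-1}J_{21}$ there.

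Suppose this matrix has an eigenvalue $\omega^{-2}$ with $\omega\in\mathbb C$ and $0<|\omega|\le1$. Let $a$ be an eigenvector, $b=-\omega J_{22}^{-1}J_{21}a$ and $v=(a,b)$. Then

$$
J_{11}a+\omega J_{12}b=0,\qquad\omega J_{21}a+J_{22}b=0.
$$

Multiply these equations by $a^*$ and $b^*$, add them, and take real parts. The contribution of $H$ is

$$
a^*H_{11}a+b^*H_{22}b+2\operatorname{Re}\omega\,\operatorname{Re}(a^*H_{12}b).
$$

This is a convex combination of the quadratic form of $H$ at $(a,b)$ and at $(a,-b)$, so it is at least $\mu\|v\|^2$.

The contribution of $E$ is $A+B\operatorname{Im}\omega$, where $A=b^*E_{22}b-a^*E_{11}a$ and $B=2\operatorname{Im}(a^*E_{12}b)$. Since $A-iB=(-a,b)^*Ev$,

$$
|A|+|B|\le\sqrt2\cdot\tfrac\delta2\|v\|^2<\mu\|v\|^2 .
$$

The two contributions cannot sum to zero, a contradiction. The derivative thus has spectral radius below one, which gives local linear convergence. For unconstrained quadratics $u_2\circ u_1$ is affine, so the convergence is global. Together with Example 3, this proves Proposition 3.4. ∎

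## Appendix D. Linear Experts

### D.1 Bounded Iterates

Both objectives are coercive, so every partial minimum is attained. Test the optimality condition for one column of a partial minimizer against the feasible value $0$.

For an expert column $\theta$, the bound $|\partial m/\partial u_j|\le1$ gives $\alpha\|\theta\|^2\le\rho R\|\theta\|$. For the generalist, both sides carry an extra factor $C$. Thus $\|\theta\|\le\rho R/\alpha\le1/R$ after every expert update, whatever the router.

For such experts, $u=\Theta_c^\top\xi$ satisfies $\|u\|_\infty\le1$. Then $|\partial m/\partial v_j|=\pi_j|u_j-m|\le1$, and the same argument bounds each router column by $1/R$.

From now on, let $Z$ be the set of feasible points whose columns all have norm at most $1/R$. Restricting to $Z$ changes neither the equilibria nor the process started from $\Theta_1$.

### D.2 Curvature

Regard $u,a,b$ as random variables of an index drawn from $\pi(v)$. The first two derivatives of $m$ in the direction $(a,b)$ are

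$$
m'=\mathbb Ea+\operatorname{Cov}(u,b),\qquad m''=2\operatorname{Cov}(a,b)+\operatorname{Cov}\big(u,(b-\mathbb Eb)^2\big).
$$

On $Z$ we have $\operatorname{Var}u\le1$. Let $D=\max_jb_j-\min_jb_j$, so that $D^2\le2\|b\|^2$. Then $\operatorname{Var}b\le D^2/4\le\|b\|^2/2$, and likewise $\operatorname{Var}a\le\|a\|^2/2$.

Let $s_2,s_4$ be the central moments of $b$, and let $\tilde b$ be an independent copy. Then $2s_4+6s_2^2=\mathbb E(b-\tilde b)^4\le2D^2s_2$. Hence

$$
\operatorname{Var}\big((b-\mathbb Eb)^2\big)=s_4-s_2^2\le D^2s_2-4s_2^2\le D^4/16\le\|b\|^4/4 .
$$

By the Cauchy–Schwarz inequality,

$$
(m')^2\le2(\|a\|^2+\|b\|^2),\qquad|m''|\le\|a\|\|b\|+\tfrac12\|b\|^2\le\tfrac56(\|a\|^2+\|b\|^2).
$$

Take a direction $(H,K)$ in one user's parameters with $\|H\|_F^2+\|K\|_F^2\le1$, and put $a=H^\top\xi$ and $b=K^\top\xi$. The second derivative of one sample's loss satisfies

$$
F:=\ell''(m)(m')^2+\ell'(m)m''\in\big[-\tfrac56\rho R^2,\ \tfrac56\rho R^2+2\beta R^2\big].\tag{13}
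$$

Averaging over samples and summing over users gives Assumption 1 on $Z$, with $\mu=\alpha/6$ and $L=2\alpha+2\beta R^2$. Their ratio $L/\mu$ is the stated $\kappa$.

If the datasets coincide, then $\delta=0$ and Theorem 3.2 applies. A global minimizer exists and is an equilibrium, so it equals $z^\star$. This proves the first case.

### D.3 Similarity

In this subsection, $O(\cdot)$ hides absolute constants. Fix a user, and index the functions in (13) by $W=(\Theta_c,\Phi_c,H/R,K/R)$. This matrix has at most $4N$ columns, each of norm at most $1/R$.

We can write $F_W(\xi,\ell)=R^2\Psi_\ell(W^\top\xi)$. Here $\Psi_\ell(u,v,a,b)=\ell''(m)(m')^2+\ell'(m)m''$ is defined on the convex set where $\|u\|_\infty\le1$ and $\|a\|^2+\|b\|^2\le1$.

The quantities $m,m',m''$ are fixed polynomials in $\pi$-averages of monomials of degree at most three in $u,a,b$. These averages are bounded by $1$. They are $O(1)$-Lipschitz, because $\|\pi(v)-\pi(\tilde v)\|_1\le\|v-\tilde v\|_\infty$. Thus $R^2\Psi_\ell$ is Lipschitz with constant $O((\rho+\beta)R^2)=O(L)$, and it extends to the whole space with the same constant.

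We use the following inequality of Maurer (2016). If the real functions $\psi_i$ are $\Lambda$-Lipschitz for the Euclidean norm, and $\epsilon_i,\epsilon_{ij}$ are independent uniform signs, then

$$
\mathbb E\sup_W\sum_i\epsilon_i\psi_i(W^\top\xi_i)\le\sqrt2\,\Lambda\;\mathbb E\sup_W\sum_{i,j}\epsilon_{ij}(W^\top\xi_i)_j .
$$

For a dataset of size $n'\ge n$, the last expectation is at most $R^{-1}\sum_j\mathbb E\|\sum_i\epsilon_{ij}\xi_i\|\le4N\sqrt{n'}$. By symmetrization, each one-sided uniform deviation of the empirical mean of $F_W$ from its population mean has expectation $O(LN/\sqrt n)$.

The interval in (13) has length at most $L$. Apply McDiarmid's inequality, with a union bound over the $2C$ datasets and both signs. With probability at least $1-p$, all the deviations are $O\big(L(N+\sqrt{\log(C/p)})/\sqrt n\big)$. The two population means of each user differ by at most $L$ times the total variation distance.

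The regularizers cancel in $f_1-f_2$. Summing the quadratic forms over users, we conclude that on $Z$,

$$
\|\nabla^2(f_1-f_2)\|\le\frac{L}{4\kappa^{3/2}}+O\bigg(L\,\frac{N+\sqrt{\log(C/p)}}{\sqrt n}\bigg)\le\frac L{2\kappa^{3/2}}=\frac\mu{2\sqrt\kappa},
$$

provided $c_0$ is large enough. Theorem 3.2, applied on $Z$ with starting point $\Theta_1$, proves the second case of Theorem 3.5. ∎
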